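# Provably Efficient Offline Reinforcement Learning from the Solutions of Perturbed Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) with randomly perturbed sources has been studied under the assumption that the sources share their data. This work asks what can be learned when each source solves its own task and releases only its optimal $Q$-function. Voting and averaging fail, because exponentially many sources can unanimously prefer a wrong action. Nevertheless, the differences among the released solutions reveal the Bellman operator of the target. The difficulty of using them is measured by an *extrapolation coefficient* $\kappa$. We prove that $\Omega(\kappa H^4/\varepsilon^2)$ sources are necessary for an $\varepsilon$-optimal policy over horizon $H$. A new algorithm, ExPEVI, merges the solutions with signed weights and attains this rate up to logarithmic factors after a burn-in. For Gaussian reward perturbations of size $\sigma$, with $S$ states and $L$ sources, the minimax gap is $\tilde\Theta(\sigma H\min\{1,\sqrt{SH^2/L}\})$ for every $L$. The guarantees for general perturbations extend to zero-sum Markov games.

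## 1 Introduction

Shi et al. (2023) introduced a model of offline RL in which data come from $L$ random perturbations of a target Markov decision process (MDP). Their HetPEVI algorithm averages the models estimated from the different datasets and then plans pessimistically. In their experiments it outperforms a baseline, Avg-PEVI, which solves each source separately and mixes the resulting policies.

The two methods use different information. HetPEVI needs transitions, whereas the baseline needs only finished solutions. Often solutions are all that is available: a hospital may publish a table of treatment scores while keeping its records private. The comparison leaves open whether the baseline combines the solutions badly or whether solving locally destroys the necessary information.

> *Can the target task be learned from the solutions of its perturbed versions, and how many solutions does this take?*

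**Challenges.** Each source optimizes against its own perturbations, so its values are biased upward. The bias depends on the state and survives averaging. The learner must therefore extrapolate beyond the released values, without observing any reward or transition. It must also keep the extrapolation error from compounding over $H$ steps.

**Table 1.** Sources needed for gap $\varepsilon\le c\sigma H$ under Gaussian reward perturbations.

| Each source releases | Aggregation | Number of sources |
|---|---|---|
| Its model | Averaging | $\tilde O(\sigma^2H^2/\varepsilon^2)$ |
| Its optimal policy | Any rule | $e^{\Omega(H)}$ |
| Its optimal $Q$-function | Any convex combination | $e^{\Omega(H)}$ |
| Its optimal $Q$-function | Best possible rule | $\tilde\Theta(\sigma^2SH^4/\varepsilon^2)$ |

**Contributions.**

- We formulate learning from released solutions and introduce the coefficient $\kappa$. It is finite for Dirichlet transition perturbations and for independent, nondegenerate reward perturbations.
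- We prove two minimax lower bounds, for bounded and for Gaussian sources, and an exponential lower bound for learning from policies alone.
- We design ExPEVI, which does not need to know $\kappa$, and prove matching upper bounds.
- We extend the algorithm and its guarantee to zero-sum Markov games.

**Related Works.** With access to trajectories, Shi et al. (2023) bound the required number of covering sources between $\Omega(H^2/\varepsilon^2)$ and $\tilde O(H^4/\varepsilon^2)$. In federated RL, Jin et al. (2022) show that repeatedly averaging and updating local $Q$-tables converges to the solution of the averaged MDP. They remark that averaging independently trained tables once does not share this guarantee. Our sources cannot be asked to compute anything further.

The closest work in spirit is Letcher et al. (2026), who invert the Bellman equation to recover the kernel of one environment from $Q$-values for many goals. Batra (2026) studies the analogous identification problem for optimal actions. We also read Bellman equations as linear equations in the model. Here, however, each equation comes from a different unknown MDP, and the question is the minimax number of sources.

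Several ingredients are borrowed. Reweighting units to match a target is the idea of synthetic controls (Abadie et al., 2010) and balancing weights (Zubizarreta, 2015). The coefficient $\kappa$ has the form of the restricted $\chi^2$-divergence of Duan et al. (2020), with sources in place of samples. The pessimism argument follows Jin et al. (2021).

## 2 Problem Formulation

### 2.1 Episodic MDPs and the Learning Goal

The target $\mathcal M=(H,\mathcal S,\mathcal A,\mathbb P,r)$ has $S$ states, $A$ actions and rewards in $[0,1]$. Its Bellman operator is the affine map
$$(\mathbb B_hv)(s,a)=r_h(s,a)+\sum_{s'}\mathbb P_h(s'|s,a)v(s').$$
The optimal values satisfy $Q_h^*=\mathbb B_hV_{h+1}^*$ and $V_h^*(s)=\max_aQ_h^*(s,a)$, with $V_{H+1}^*=0$. A Markov policy $\pi$, possibly randomized, is evaluated on the target from an initial distribution $\xi$:
$$\mathrm{Gap}(\pi)=V_1^*(\xi)-V_1^\pi(\xi).$$

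### 2.2 Sources and Their Released Solutions

We adopt the task–source relationship of Shi et al. (2023).

**Assumption 2.1.** The rewards and transitions $(r_{h,l},\mathbb P_{h,l})$ of source $l$ at step $h$ are independent over $(h,l)\in[H]\times[L]$. Their unknown law $g_h$ has mean $(r_h,\mathbb P_h)$.

Source $l$ releases its own optimal $Q$-function $(Q_{h,l})_{h\in[H]}$ and nothing else. Write $V_{h,l}(s)=\max_aQ_{h,l}(s,a)$ and $V_{H+1,l}=0$. Let $\mathcal F_h$ be generated by steps $h,\dots,H$ of all sources. Then
$$Q_{h,l}=\mathbb B_hV_{h+1,l}+\zeta_{h,l},\qquad \zeta_{h,l}:=r_{h,l}-r_h+(\mathbb P_{h,l}-\mathbb P_h)V_{h+1,l}.\tag{1}$$
Given $\mathcal F_{h+1}$, the vectors $V_{h+1,l}$ are fixed, and the errors $\zeta_{h,l}$ are centered and independent over $l$. Thus (1) is a regression across sources whose regression function is the Bellman operator of the target.

**Assumption 2.2.** For a known $\sigma>0$ and all $(s,a,h,l)$ and $t\in\mathbb R$,
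$$\mathbb E[e^{t\zeta_{h,l}(s,a)}\mid\mathcal F_{h+1}]\le e^{t^2\sigma^2/2}.$$

Two cases are of particular interest.

- **Bounded sources** have rewards in $[0,1]$, as in Shi et al. (2023). Hoeffding's lemma allows $\sigma=H$.
- **Gaussian sources** keep the target's transitions and add independent $\mathcal N(0,\sigma^2)$ noise to every reward. Their rewards may leave $[0,1]$.

**Miscellaneous.** The symbols $c,c_0,c_1$ denote positive universal constants, and $c$ may change between occurrences. The norm $\|\cdot\|$ is Euclidean. For $\delta\in(0,1)$, put $\iota=\log(12S^2AHL/\delta)$.

## 3 Lower Bound Analysis

Let $\bar V_h$ and $\Sigma_h$ be the mean and covariance of $V_{h,1}\in\mathbb R^S$. Equation (1) and Jensen's inequality give $\bar V_h\ge V_h^*$. The **extrapolation coefficient** compares this bias with the variation among sources:
$$\kappa:=1+\max_{2\le h\le H+1}\ \sup_{u\in\mathbb R^S}\frac{\langle u,\bar V_h-V_h^*\rangle^2}{u^\top\Sigma_hu},$$
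with $0/0=0$. It is finite exactly when $V_h^*\in\bar V_h+\operatorname{range}(\Sigma_h)$ for all $h\ge2$.

**Theorem 3.1 (Bounded sources).** Let $H\ge4$, $\kappa_0\ge2$ and $0<\varepsilon\le c_0\min\{\kappa_0,H\}$. Suppose that
$$L\le c_1\frac{\kappa_0H^4}{\varepsilon^2}.$$
For every learner, there is an instance with bounded sources, $S=6$, $A=2$ and $\kappa\le\kappa_0$ on which $\mathrm{Gap}(\hat\pi)>\varepsilon$ with probability at least $1/7$.

Letting $\kappa_0\to\infty$ shows that no finite number of solutions suffices under Assumption 2.1 alone. The next result shows that extrapolation is costly even when the form of the perturbation is known.

**Theorem 3.2 (Gaussian sources).** Let $S\ge6$, $A=2$, $H\ge c\log S$ and $\sigma\le1/10$. For every $L$ and every learner, there is a target with Gaussian sources on which, with probability at least $1/7$,
$$\mathrm{Gap}(\hat\pi)\ge c_1\sigma H\min\Big\{1,\sqrt{SH^2/L}\Big\}.$$

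Simple aggregation rules need far more sources.

**Proposition 3.3 (Voting and averaging).** Let $H\ge2$, $\sigma\le1/10$ and $L\le\frac14e^{(H-1)/128}$. There are two targets with $S=3$, $A=2$ and Gaussian sources such that each of the following learners has $\mathrm{Gap}(\hat\pi)\ge\sigma(H-1)/8$, with probability at least $3/8$, on one of them:

1. any learner that sees only the optimal policies of the sources;
2. any learner that acts greedily on a convex combination of the $Q_{h,l}(s,\cdot)$, with weights that may depend on the data and on $(s,h)$.

The first class includes Avg-PEVI when its local solutions are exact.

## 4 The ExPEVI Algorithm

### 4.1 Constructing Synthetic Sources

Let $\mathcal E_{h+1}$ be the affine hull of $V_{h+1,1},\dots,V_{h+1,L}$. For $v\in\mathcal E_{h+1}$, define
$$w(v)=\arg\min_{w\in\mathbb R^L}\Big\{\|w\|:\sum_lw_l=1,\ \sum_lw_lV_{h+1,l}=v\Big\},\qquad \hat{\mathbb B}_hv=\sum_lw_l(v)Q_{h,l}.$$
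The dependence of $w$ on the step is suppressed. The weights, which may be negative, describe a synthetic source whose continuation value is $v$. Since $\mathbb B_h$ is affine, (1) gives
$$\hat{\mathbb B}_hv-\mathbb B_hv=\sum_lw_l(v)\zeta_{h,l}.\tag{2}$$

### 4.2 Handling Two Types of Errors

**Leaving the hull.** The current estimate $\hat V_{h+1}$ need not belong to $\mathcal E_{h+1}$, and projecting it in the maximum norm could double its error at each step. We instead use the inequality
$$\mathbb B_h\hat V_{h+1}\ge\mathbb B_hv+\min_{s'}(\hat V_{h+1}-v)(s'),\tag{3}$$
which holds for every $v$, and optimize over $v\in\mathcal E_{h+1}$.

**Source noise.** Optimizing over $v$ requires uniform control of (2), which costs a factor of order $\sqrt S$. To confine this cost, choose an anchor
$$v^\circ\in\arg\min_{v\in\mathcal E_{h+1}}\|v-\hat V_{h+1}\|_\infty,$$
breaking ties by least Euclidean norm. The anchor does not depend on the noise at step $h$. The penalty is
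$$\Gamma_h(v)=\sigma\sqrt{2\iota}\,\min\Big\{\sqrt{2S}\|w(v)\|,\ \|w(v^\circ)\|+\sqrt{2S}\|w(v)-w(v^\circ)\|\Big\}.$$

**Algorithm 1: ExPEVI (extrapolated pessimistic value iteration)**

1. Set $\hat V_{H+1}=0$.
2. For $h=H,\dots,1$, compute
$$\hat Q_h(s,a)=\min\Big\{H,\ \sup_{v\in\mathcal E_{h+1}}\Big[(\hat{\mathbb B}_hv)(s,a)+\min_{s'}(\hat V_{h+1}-v)(s')-\Gamma_h(v)\Big]\Big\}.$$
   Let $\hat\pi_h$ be greedy for $\hat Q_h$, and set $\hat V_h(s)=\max_a\hat Q_h(s,a)$.
3. Output $\hat\pi$.

Because $w(v)$ is affine in $v$, each supremum is the larger of the values of two second-order cone programs.

## 5 Performance Analysis

Let $\tau^2$ be the smallest nonzero eigenvalue among $\Sigma_2,\dots,\Sigma_H$, with $\tau=\infty$ if there is none. Put $L_0=1+S\sigma^2H^2/\tau^2$.

**Theorem 5.1 (ExPEVI).** Under Assumptions 2.1 and 2.2, suppose that $\kappa<\infty$. The following statements hold with probability at least $1-\delta$.

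**(a)** If $L\ge cSL_0\iota^2$, then
$$\mathrm{Gap}(\hat\pi)\le10\,\sigma H\sqrt{\kappa\iota/L}.$$
If $\Sigma_2,\dots,\Sigma_H$ are nonsingular, $L\ge cL_0\iota^2$ suffices.

**(b)** For bounded sources, with $\sigma=H$ and no condition on $L$,
$$\mathrm{Gap}(\hat\pi)\le cH^2\sqrt{S\kappa\iota/L}.$$

For bounded sources, part (a) gives source complexity $\tilde O(\kappa H^4/\varepsilon^2)$, plus a burn-in independent of $\varepsilon$. This matches Theorem 3.1 in $\kappa$, $H$ and $\varepsilon$. For fixed $S$, part (b) matches it without any burn-in.

The condition $\kappa<\infty$ takes the place of a coverage assumption. It holds for the usual perturbation models.

**Proposition 5.2.** Each of the following conditions implies $\kappa<\infty$.

1. For every $h$, the target pair $(r_h,\mathbb P_h)$ belongs to the support of $g_h$. This holds whenever the support is convex.
2. For every $h$, conditionally on $\mathbb P_{h,l}$, the rewards $r_{h,l}(s,a)$ are nonconstant and independent over $(s,a)$.

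The first condition covers independent Dirichlet perturbations of the transition rows. The second covers the experiments of Shi et al. (2023). In both cases the released solutions determine an optimal target policy as $L\to\infty$, however large the perturbations are.

For Gaussian sources, $\kappa$ and $\tau$ can be eliminated.

**Theorem 5.3.** For Gaussian sources, run ExPEVI if $L\ge cSH^2\iota^3$, and otherwise return the optimal policy of source 1. For every target and every $L$, with probability at least $1-\delta$,
$$\mathrm{Gap}(\hat\pi)\le c\,\iota^2\sigma H\min\Big\{1,\sqrt{SH^2/L}\Big\}.$$

This matches Theorem 3.2 up to logarithmic factors. Up to such factors, $SH^2$ solutions are no better than one in the worst case, and the gap decreases as $L^{-1/2}$ afterward. If whole models were released, their average would be a Gaussian source with noise $\sigma/\sqrt L$, giving gap $\tilde O(\sigma H/\sqrt L)$ by Lemma B.1.

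## 6 Extension to Markov Games

Let the target and sources be two-player zero-sum Markov games, with $a=(a^1,a^2)$. Each source releases its Nash $Q$-function. Replace $\max_a$ by the value of the matrix game in the definitions of $V_h^*$, $V_{h,l}$ and $\hat V_h$. Let $\hat\mu_h(\cdot|s)$ be a maximin strategy for $\hat Q_h(s,\cdot)$. Equation (1) and the definitions of $\kappa$ and $\tau$ are unchanged.

**Theorem 6.1.** Theorem 5.1 holds for this algorithm with $\mathrm{Gap}(\hat\pi)$ replaced by $V_1^*(\xi)-\min_\nu V_1^{\hat\mu\times\nu}(\xi)$.

Theorem 3.1 also applies, since an MDP is a game in which the second player has one action.

## 7 Discussions

**Inexact local solutions.** Suppose each bounded source solves an empirical model built from $K\ge1$ independent next-state draws at every $(s,a,h)$. The empirical models again satisfy Assumption 2.1, so Theorem 5.1 applies with their values of $\kappa$ and $\tau$. Pessimistic solutions computed from trajectories are not covered, because later visit counts depend on earlier transitions.

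**The burn-in.** Theorem 5.1 pays either a burn-in depending on $\tau$ or an additional factor $S$ in the number of sources. Whether both can be avoided when only $\kappa$ is bounded remains open. This does not affect the Gaussian characterization.

## 8 Conclusions

The solutions of perturbed sources are biased, but their variation can be used to remove the bias. Signed combinations of released $Q$-functions achieve the minimax rates established here, including on instances where voting and averaging need exponentially many sources.

## References

- Abadie, A., Diamond, A., and Hainmueller, J. Synthetic control methods for comparative case studies. *JASA*, 2010.
- Batra, N. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
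- Chernozhukov, V., Chetverikov, D., and Kato, K. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
- Duan, Y., Jia, Z., and Wang, M. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.
- Jin, H., Peng, Y., Yang, W., Wang, S., and Zhang, Z. Federated reinforcement learning with environment heterogeneity. *AISTATS*, 2022.
- Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- Letcher, A., Fellows, M., Goldie, A. D., Richens, J., Foerster, J. N., and Richardson, O. Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173, 2026.
- Shi, C., Xiong, W., Shen, C., and Yang, J. Provably efficient offline reinforcement learning with perturbed data sources. *ICML*, 2023.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
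- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Zubizarreta, J. R. Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 2015.

## Appendix A. Proofs of the Lower Bounds

We use the standard identity
$$\mathrm{Gap}(\pi)=\sum_h\mathbb E_\pi[V_h^*(s_h)-Q_h^*(s_h,a_h)],\tag{4}$$
whose terms are nonnegative, and the following form of Assouad's lemma (see Tsybakov, 2009).

**Lemma A.1.** Consider instances indexed by $\phi\in\{0,1\}^n$. Suppose each policy determines distributions $p_1,\dots,p_n$ on $\{0,1\}$ such that its gap on instance $\phi$ is at least $\lambda\sum_hp_h(1-\phi_h)$, where $\lambda>0$. Suppose also that the data laws of instances differing in one coordinate have KL divergence at most $1/2$. Then every learner has gap greater than $\lambda n/8$ with probability at least $1/7$ on some instance.

*Proof.* By Pinsker's inequality, neighboring laws are within total variation $1/2$. For uniform $\phi$, the learner's output therefore satisfies $\mathbb E\,p_h(1-\phi_h)\ge1/4$. The sum over $h$ lies in $[0,n]$ and has mean at least $n/4$. It thus exceeds $n/8$ with probability at least $1/7$. ∎

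In Sections A.1 and A.2, put $n=\lfloor H/2\rfloor$ and $m=H-n-1$. Both are at least $H/4$.

### A.1 Proof of Theorem 3.1

**Construction of hard instances.** Set
$$\gamma=\min\Big\{\frac12,\frac{\kappa_0}{960H}\Big\},\qquad q=\frac{960\gamma^2}{\kappa_0},\qquad\theta=\frac{384\varepsilon}{\gamma H^2}.$$
Then $q\le\gamma/H$, and $\theta\le1/H$ for sufficiently small $c_0$.

The states are $x,y,z,z',\mathsf{good},\mathsf{bad}$, the actions are $0,1$, and $\xi$ is uniform on $\{x,y\}$. The states $\mathsf{good}$ and $\mathsf{bad}$ are always absorbing, and all states are absorbing from step $n+2$ onward. The reward is $1$ at $\mathsf{good}$ during the last $m$ steps and $0$ otherwise.

Fix $\phi\in\{0,1\}^n$. Each source has deterministic transitions, generated at each step $h\le n+1$ by the following independent draws.

1. **A killed set $K_h$.** With probability $1-q$ it is empty. Otherwise it is the union of independent uniform choices from $\{\{x\},\{y\}\}$ and from $\{\{z\},\{z'\},\emptyset\}$. Both actions at a killed state lead to $\mathsf{bad}$. This overrides the next two rules.
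2. **Transitions at $z,z'$.** Both actions lead to $\mathsf{good}$, except that with probability $2\gamma$ one uniformly chosen action at $z'$ leads to $\mathsf{bad}$.
3. **Transitions at $x,y$.** For $h\le n$, action $a$ leads to $f_h(a)$. With probability $\theta$, set $f_h(\phi_h)=z$ and $f_h(1-\phi_h)=z'$. Otherwise $f_h$ is a uniform bijection onto $\{x,y\}$. At step $n+1$, both actions lead to $\mathsf{good}$.

The target is the mean MDP, so Assumption 2.1 holds.

**Value functions.** At most one state from each of $\{x,y\}$ and $\{z,z'\}$ is killed at any step. Backward induction gives
$$V_{h,l}(s)=m\mathbf 1\{s\notin K_h\},\qquad s\in\{x,y,z,z'\},\quad h\le n+1.\tag{5}$$
At all other states and steps, $V_{h,l}=V_h^*$. For $h\le n+1$, the target satisfies
$$V_h^*(z)=m(1-q/3),\qquad V_h^*(z')=m(1-q/3)(1-\gamma).$$
Playing $\phi$ shows that $V_h^*(x),V_h^*(y)\ge m(1-Hq)$. Hence, on the four states in (5), both $V_h^*$ and $\bar V_h$ lie in $[m(1-2\gamma),m]$. This gives $\|\bar V_h-V_h^*\|^2\le16\gamma^2m^2$.

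**Bounding $\kappa$.** Write a vector on $(x,y,z,z')$ as $u=(\alpha+\alpha',\alpha-\alpha',\beta+\beta',\beta-\beta')$, and let $U=\sum_{s\in K_h}u_s$. Then
$$\mathbb E[U^2\mid K_h\ne\emptyset]=\alpha'^2+\tfrac23\beta'^2+\alpha^2+\tfrac43\alpha\beta+\tfrac23\beta^2\ge\frac{\|u\|^2}{15}.$$
Indeed, the form in $(\alpha,\beta)$ has determinant $2/9$ and trace $5/3$, so its smallest eigenvalue is at least $2/15$. Cauchy–Schwarz gives $(\mathbb EU)^2\le q\,\mathbb EU^2$, and thus $\operatorname{Var}U\ge q\|u\|^2/30$. By (5),
$$\kappa\le1+480\gamma^2/q=1+\kappa_0/2\le\kappa_0.$$

**Bounding the information.** By (5), a released solution is a function of the killed sets, the draws in rule 2, and the pairs
$$O_h=\big(\mathbf 1\{f_h(a)\in K_{h+1}\}\big)_{a=0,1},\qquad h\le n.$$
The law of the first two objects does not involve $\phi$. Given them, the $O_h$ are independent.

If $K_{h+1}$ misses $\{z,z'\}$, the law of $O_h$ does not depend on $\phi$. Otherwise, which happens with probability $2q/3$, the pair $O_h$ takes the values $(1,0)$ and $(0,1)$ with probabilities $(1\pm\theta)/2$. Flipping $\phi_h$ exchanges these probabilities. Neighboring instances therefore have KL divergence at most
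$$L\cdot\frac{2q}{3}\cdot\theta\log\frac{1+\theta}{1-\theta}\le2Lq\theta^2=\frac{1920\cdot384^2\,L\varepsilon^2}{\kappa_0H^4}\le\frac12$$
for sufficiently small $c_1$.

**Putting things together.** Under every policy, the target occupies each of $x,y$ at step $h\le n$ with probability $\frac12[(1-q/2)(1-\theta)]^{h-1}$. At either state, action $1-\phi_h$ has optimality gap $(1-q/2)(1-q/3)\theta\gamma m$.

Since $1-nq/2-n\theta-q/3\ge1/3$, equation (4) verifies the hypothesis of Lemma A.1 with
$$p_h=\tfrac12\big(\pi_h(\cdot|x)+\pi_h(\cdot|y)\big),\qquad\lambda=\theta\gamma m/3.$$
Finally, $\lambda n/8\ge\theta\gamma H^2/384=\varepsilon$. ∎

### A.2 Proof of Theorem 3.2

**A state that misleads the sources.** Define three absorbing states $b^0,b^+,b^-$. At $b^0$, both actions pay $1/2$. At $b^\pm$, action $0$ pays $1/2\pm\sigma/4$, and action $1$ pays $4\sigma$ less. These rewards lie in $[0,1]$.

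A *$\pm$-fork* is a state with zero target reward at which action $0$ leads to $b^0$ and action $1$ leads to $b^\pm$. If $j$ steps remain after the fork, its target value is $j/2+j\sigma/4$ for sign $+$ and $j/2$ for sign $-$.

**Lemma A.2.** At either kind of fork $s$, with $j\ge1$ steps remaining afterward, the difference $G=Q_{h,l}(s,1)-Q_{h,l}(s,0)$ satisfies
$$\Pr(G\ge0)\le e^{-j/128},\qquad\mathbb E(G_+)^2\le512\sigma^2e^{-j/128}.$$

*Proof.* At an absorbing state, a source's value is the sum of the per-step maxima of its rewards. Each maximum has mean $1/2+\sigma/\sqrt\pi$ at $b^0$. At $b^\pm$, its mean is at most
$$\tfrac12+\tfrac\sigma4+\sigma\,\mathbb E(N-4)_+\le\tfrac12+\tfrac{5\sigma}{16},\qquad N\sim\mathcal N(0,2),$$
where we used $(N-4)_+\le(N_+)^2/16$. Since $1/\sqrt\pi>9/16$, we obtain $\mathbb EG\le-j\sigma/4$.

As a function of the underlying standard Gaussians, $G$ is Lipschitz with constant $\sigma\sqrt{2j+2}\le2\sigma\sqrt j$. An $M$-Lipschitz function of standard Gaussians exceeds its mean by $t$ with probability at most $e^{-t^2/(2M^2)}$ (Boucheron et al., 2013, Theorem 5.6). Thus, for $t\ge0$,
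$$\Pr(G\ge t)\le\exp\Big(-\frac{(t+j\sigma/4)^2}{8j\sigma^2}\Big)\le e^{-j/128-t/(16\sigma)}.$$
Setting $t=0$ and integrating against $2t\,dt$ give the two claims. ∎

**Construction of hard instances.** Take the three absorbing states, an initial state $o$ with zero target reward, and $k=\lfloor(S-4)/2\rfloor\ge S/7$ forks of each sign. A leftover state, if any, is isolated.

At step $h\le n$, both actions at $o$ stay there with probability $1-\theta$. Otherwise, action $\phi_h$ moves to a uniform $+$-fork, and the other action moves to a uniform $-$-fork. After step $n$, the state $o$ is absorbing. Set
$$\theta=\min\{1/H,\sqrt{S/(66L)}\}.$$

**Bounding the information.** Fix $h\le n$. At any fork $s$,
$$V_{h+1,l}(s)=V_{h+2,l}(b^0)+r_{h+1,l}(s,0)+(G_s)_+,$$
where $G_s$ is as in Lemma A.2 with $j\ge m\ge H/4$. The condition $H\ge c\log S$ ensures that $\mathbb E(G_s)_+^2\le\sigma^2/S$.

Let $W$ be the average of $V_{h+1,l}$ over the $+$-forks minus its average over the $-$-forks. The common term $V_{h+2,l}(b^0)$ cancels. Minkowski's inequality gives
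$$\mathbb EW^2\le\big(\sigma\sqrt{2/k}+2\sigma/\sqrt S\big)^2\le33\sigma^2/S.$$
Given the later tables of source $l$, the table $Q_{t,l}$ has law $\mathcal N(\mathbb B_tV_{t+1,l},\sigma^2I)$. Flipping $\phi_h$ changes only the conditional law at $t=h$, shifting two means by $\pm\theta W$. By the chain rule, neighboring instances have KL divergence
$$L\theta^2\,\mathbb EW^2/\sigma^2\le1/2.$$

**Putting things together.** At each step $h\le n$, the target occupies $o$ with probability at least $1/2$. The wrong action there has optimality gap at least $\theta\sigma H/16$. Apply (4) and Lemma A.1 with $p_h=\pi_h(\cdot|o)$ and $\lambda=\theta\sigma H/32$. The resulting gap exceeds $\theta\sigma H^2/1024$, as required. ∎

### A.3 Proof of Proposition 3.3

Let $\mathcal M^\pm$ consist of $b^0$, $b^\pm$ and an initial state, with the same state labels in both targets. The initial state is a $\pm$-fork at step 1 and is absorbing with zero target reward afterward. The optimal first action is $1$ in $\mathcal M^+$ and $0$ in $\mathcal M^-$. A mistake costs $\sigma(H-1)/4$.

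Couple the two experiments using the same noise and the same learner randomness. By Lemma A.2, with probability at least $3/4$, every source of $\mathcal M^+$ strictly prefers first action $0$. Then so does every source of $\mathcal M^-$. All other decisions of the sources agree in the two experiments, because the two rewards at $b^\pm$ shift equally.

On this event, a learner of the first kind returns the same policy in both experiments. That policy errs with probability at least $1/2$ in one of them, which proves the first claim. On the same event, a learner of the second kind chooses action $0$ in $\mathcal M^+$, which proves the second. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Core Lemmas

**Lemma B.1 (One source).** Let $D_l=\sum_h\|\zeta_{h,l}\|_\infty$. Then $\|V_{h,l}-V_h^*\|_\infty\le D_l$ for all $h$, and a greedy policy $\pi_l$ of source $l$ has gap at most $2D_l$. Moreover, for $t>0$,
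$$\Pr(D_l>\sigma H\sqrt{2t})\le2SAHe^{-t},\qquad\mathbb ED_l^4\le c\sigma^4H^4\iota^2.$$

*Proof.* Equation (1) gives
$$\|V_{h,l}-V_h^*\|_\infty\le\|\zeta_{h,l}\|_\infty+\|V_{h+1,l}-V_{h+1}^*\|_\infty.$$
The same recursion holds with the target value $V^{\pi_l}$ in place of $V^*$. This proves the first two claims. Assumption 2.2 and a union bound give the tail bound, and integration gives the moment bound. ∎

**Lemma B.2 (Concentration).** With probability at least $1-\delta/3$, for all $h$ and all $v\in\mathcal E_{h+1}$,
$$\|\hat{\mathbb B}_hv-\mathbb B_hv\|_\infty\le\Gamma_h(v).$$

*Proof.* Condition on $\mathcal F_{h+1}$. This fixes $\hat V_{h+1}$, the anchor and the map $w$. Every minimum-norm weight vector lies in the span of the all-ones vector and the $S$ vectors $(V_{h+1,l}(s))_{l\le L}$.

Choose an orthonormal basis of this span beginning with $w(v^\circ)/\|w(v^\circ)\|$. For each basis vector $b$ and each $(s,a)$,
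$$\Big|\sum_lb_l\zeta_{h,l}(s,a)\Big|\le\sigma\sqrt{2\iota}$$
with probability at least $1-2e^{-\iota}$. There are at most $2S$ basis vectors, so the total failure probability over all steps is at most $4S^2AHe^{-\iota}\le\delta/3$.

Applying Cauchy–Schwarz to (2) gives the first bound in $\Gamma_h$. Writing $w(v)=w(v^\circ)+(w(v)-w(v^\circ))$ gives the second. ∎

For the next two lemmas, assume $\kappa<\infty$. For $2\le h\le H+1$, write $\Sigma_h=U\Lambda U^\top$, retaining only positive eigenvalues. On $\bar V_h+\operatorname{range}(\Sigma_h)$, define
$$z(v)=\big(1,\ \Lambda^{-1/2}U^\top(v-\bar V_h)\big),\qquad Z_l=z(V_{h,l}).$$
This affine space contains $V_h^*$ and, almost surely, every $V_{h,l}$. We have $\mathbb EZ_lZ_l^\top=I$ and $\|z(V_h^*)\|^2\le\kappa$. The constraints defining $w(v)$ on $\mathcal E_h$ are equivalent to $\sum_lw_lZ_l=z(v)$.

**Lemma B.3 (Exact matching).** If $L\ge cL_0\iota^2$, then with probability at least $1-\delta/6$, for all $h\ge2$ we have $\mathcal E_h=\bar V_h+\operatorname{range}(\Sigma_h)$ and
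$$\|w(V_h^*)\|\le2\sqrt{\kappa/L},\qquad\|w(v)-w(v')\|\le\frac{2\sqrt S}{\tau\sqrt L}\|v-v'\|_\infty\quad(v,v'\in\mathcal E_h).$$

*Proof.* Lemma B.1 gives $\|Z_l\|^2\le1+S(D_l+\mathbb ED_l)^2/\tau^2$. Let $J_l=\mathbf 1\{D_l\le2\sigma H\sqrt\iota\}$. Then $\Pr(J_l=0)\le L^{-2}$ and $J_l\|Z_l\|^2\le R$, where $R=O(L_0\iota)$. By Cauchy–Schwarz,
$$\mathbb E[(1-J_l)\|Z_l\|^2]=O(L_0\iota/L)\le1/2.$$
Hence $\mathbb E[J_lZ_lZ_l^\top]\succeq I/2$.

We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $d\times d$ matrices of norm at most $R$ whose expectations sum to at least $\mu I$, the sum is at least $\mu I/2$ except with probability $de^{-\mu/(8R)}$. It follows that
$$G:=\sum_lZ_lZ_l^\top\succeq LI/4$$
except with probability $(S+1)e^{-L/(16R)}\le\delta/(6H)$.

On this event the $Z_l$ span their ambient space, which identifies $\mathcal E_h$. Also $w_l(v)=Z_l^\top G^{-1}z(v)$, and the linear map $z\mapsto(Z_l^\top G^{-1}z)_l$ has norm at most $2/\sqrt L$. Both inequalities follow, since $\|z(v)-z(v')\|\le\sqrt S\|v-v'\|_\infty/\tau$. ∎

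**Lemma B.4 (Approximate matching).** For bounded sources, put $\eta=\sqrt{\kappa\iota/L}$. With probability at least $1-\delta/2$, for every $h\ge2$ there is $v\in\mathcal E_h$ with
$$\|v-V_h^*\|_\infty\le cH\eta,\qquad\|w(v)\|\le c\sqrt{\kappa/L}.$$

*Proof.* Let $\omega_l=\langle z(V_h^*),Z_l\rangle$. Then $\mathbb E\omega_l^2\le\kappa$ and $\mathbb E[\omega_lZ_l]=z(V_h^*)$. In particular, $\mathbb E\omega_l=1$ and $\mathbb E[\omega_lV_{h,l}]=V_h^*$.

Put $M=\kappa/\eta$ and $\omega'_l=\omega_l\mathbf 1\{|\omega_l|\le M\}$, so that $\mathbb E|\omega_l-\omega'_l|\le\kappa/M=\eta$. Note that $M\iota/L=\eta$ and $M^2\iota/L=\kappa$. Write $\bar\omega=L^{-1}\sum_l\omega'_l$. Bernstein's inequality gives
$$|\bar\omega-1|\le c\eta,\qquad\Big\|\frac1L\sum_l\omega'_lV_{h,l}-V_h^*\Big\|_\infty\le cH\eta,\qquad\frac1L\sum_l(\omega'_l)^2\le c\kappa.$$
The failure probability over all steps is at most $2(S+2)He^{-\iota}\le\delta/2$.

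The weights $w_l=(\omega'_l+1-\bar\omega)/L$ sum to one and have squared norm at most $(1+c\kappa)/L$. Their combination $v=\sum_lw_lV_{h,l}$ is within $cH\eta$ of $V_h^*$. Finally, $\|w(v)\|\le\|w\|$. ∎

### B.2 Proof of Theorems 5.1 and 6.1

Work on the events of Lemma B.2 and of whichever of Lemmas B.3 and B.4 apply. Their intersection has probability at least $1-\delta$.

**Step 1: pessimism.** Lemma B.2 and (3) give $\hat Q_h\le\mathbb B_h\hat V_{h+1}$. Backward induction yields $\hat V_h\le V_h^{\hat\pi}\le V_h^*$. With $e_h=\|V_h^*-\hat V_h\|_\infty$, we therefore have $\mathrm{Gap}(\hat\pi)\le e_1$ and $e_{H+1}=0$.

**Step 2: the error recursion.** For any $v\in\mathcal E_{h+1}$, the expression inside the supremum in Algorithm 1 is at least
$$Q_h^*(s,a)-\|v-V_{h+1}^*\|_\infty-\|v-\hat V_{h+1}\|_\infty-2\Gamma_h(v).$$
This quantity is at most $H$, so it also bounds $\hat Q_h(s,a)$ from below. Hence
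$$e_h\le\|v-V_{h+1}^*\|_\infty+\|v-\hat V_{h+1}\|_\infty+2\Gamma_h(v).\tag{6}$$

**Step 3: choosing the synthetic source.** For part (a), take $v=V_{h+1}^*$, which belongs to $\mathcal E_{h+1}$ by Lemma B.3. The definition of the anchor gives $\|v^\circ-V_{h+1}^*\|_\infty\le2e_{h+1}$. The second bound in the penalty and Lemma B.3 give
$$\Gamma_h(V_{h+1}^*)\le\sigma\sqrt{2\iota/L}\,\big(2\sqrt\kappa+10Se_{h+1}/\tau\big).$$
If the covariances are nonsingular, then $v^\circ=\hat V_{h+1}$, including at $h=H$. In that case take $v=\hat V_{h+1}$, for which
$$\Gamma_h(\hat V_{h+1})\le\sigma\sqrt{2\iota/L}\,\big(2\sqrt\kappa+2\sqrt S\,e_{h+1}/\tau\big).$$
Under the respective burn-in conditions, (6) becomes
$$e_h\le(1+1/H)e_{h+1}+4\sigma\sqrt{2\kappa\iota/L}.$$
Since $\sum_{j=0}^{H-1}(1+1/H)^j\le1.72H$, we obtain $e_1\le10\sigma H\sqrt{\kappa\iota/L}$.

For part (b), take $v$ from Lemma B.4 and use the first bound in the penalty. Then (6) gives $e_h\le e_{h+1}+cH\sqrt{S\kappa\iota/L}$. Summing over $h$ proves the claim.

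**Step 4: Markov games.** The value of a matrix game is monotone and commutes with adding constants. Hence the bounds on $V_{h,l}$ and $D_l$ in Lemma B.1, Lemmas B.2–B.4, and Steps 2–3 are unchanged. For every opponent policy $\nu$,
$$\hat V_h(s)\le\mathbb E_{a\sim\hat\mu_h\times\nu_h}\hat Q_h(s,a)\le\mathbb E_{a\sim\hat\mu_h\times\nu_h}(\mathbb B_h\hat V_{h+1})(s,a).$$
Induction gives $\hat V_h\le\min_\nu V_h^{\hat\mu\times\nu}\le V_h^*$, which replaces Step 1. ∎

### B.3 Proof of Proposition 5.2

Optimal values are continuous in the model. The models whose step-$h$ value lies in $\bar V_h+\operatorname{range}(\Sigma_h)$ therefore form a closed set of probability one. This set contains the support of $g_1\otimes\dots\otimes g_H$. Under condition 1 it contains the target, so $\kappa<\infty$.

Under condition 2, condition on $\mathcal F_{h+1}$ and $\mathbb P_{h,l}$. The coordinates of $V_{h,l}$ are then independent, and each is a maximum of independent nonconstant variables. Such a maximum is nonconstant: if it equaled $t$ almost surely, independence would force one of the variables to equal $t$ almost surely. The conditional covariance is thus diagonal and positive definite. Hence $\Sigma_h$ is nonsingular for every $h\le H$. ∎

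### B.4 Proof of Theorem 5.3

Given $\mathcal F_{h+1}$, the coordinates of $V_{h,l}$ are independent maxima of $A$ Gaussians of variance $\sigma^2$. By Nazarov's inequality (Chernozhukov et al., 2017), such a maximum has density at most $(\sqrt{2\log A}+2)/\sigma$, whatever the means. A density bounded by $p$ has variance at least $1/(12p^2)$. The matrices $\Sigma_2,\dots,\Sigma_H$ are therefore nonsingular, with $\sigma^2/\tau^2\le c\iota$.

Lemma B.1 gives $\|\bar V_h-V_h^*\|_\infty\le\mathbb ED_1\le c\sigma H\sqrt\iota$. Consequently,
$$L_0\le cSH^2\iota,\qquad\kappa\le cSH^2\iota^2.$$
If $L\ge cSH^2\iota^3$, Theorem 5.1(a) bounds the gap by $c\sigma H\sqrt{SH^2\iota^3/L}$.

Otherwise, Lemma B.1 bounds the gap of source 1 by $2\sigma H\sqrt{2\iota}$ with probability at least $1-\delta$. In this case $\min\{1,\sqrt{SH^2/L}\}$ is at least a constant multiple of $\iota^{-3/2}$. Both cases give the stated bound. ∎
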